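\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Lap}{\mathcal L}
\newcommand{\Cl}{\mathscr C}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title{When does a cluster-synchronized network follow its quotient?\\
Thresholds and counterexamples for network reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that synchronizes in clusters is commonly replaced by its quotient, which has one node for each cluster. We ask how much coupling guarantees that every solution of the network is asymptotic to a solution of the quotient. Suppose that the diffusion matrix is the identity and that the nodes have $C^2$, possibly time-varying, dynamics with bounded derivatives, whose symmetrized Jacobians have eigenvalues in $[-m,M]$. Contraction gives cluster synchronization when the least transverse Laplacian eigenvalue $\lambda_\perp$ exceeds $M$. If the inter-cluster degrees of the nodes differ by less than $m+M$, we prove that the threshold for the reduction is exactly $\lambda_\perp=M+(m+\Lambda)/2$, where $\Lambda$ is the largest Laplacian eigenvalue of the quotient. For one cluster and any coupling strictly between the two thresholds, we construct an autonomous node all of whose solutions converge to equilibria, although the synchronizing network has an unbounded solution. For identical FitzHugh--Nagumo neurons with $\epsilon<1/4$ and $0<b\le1$, no coupling strength suffices for all inputs. We construct one bounded time-varying input under which an isolated neuron has a unique asymptotic response, while almost every solution of every sufficiently strongly coupled network fires infinitely many spikes that are absent from this response.
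\end{abstract}

\section{Introduction}

Neurons, chemical compartments and other coupled units often organize into groups whose members behave alike. Two questions arise in the study of such cluster synchronization: when do the groups form, and what do they do afterwards? The second question is usually answered with the \emph{quotient network}, obtained by restricting the equations to the cluster synchronization manifold \cite{ADDL,Schaub}. The quotient can be far smaller than the network, so it matters when its predictions can be trusted.

The first question has well developed answers based on Lyapunov functions and contraction \cite{Arcak,JCB,LLC,PS}. Aminzare, Dey, Davison and Leonard \cite{ADDL} gave a contraction condition under which every solution $X$ of a heterogeneous network converges exponentially to its cluster average $\bar X$. They applied it to FitzHugh--Nagumo (FN) neurons, and stated in their Section~4 that nothing about the long-term dynamics is lost on passing to the quotient. However, $\bar X$ is in general not a solution of the quotient. To justify the reduction for individual trajectories, one must strengthen their theorem so that $\bar X$ is replaced by a solution. We determine how far this can be done.

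The property in question is known as asymptotic phase. For reaction-diffusion systems with large diffusion, Conway, Hoff and Smoller \cite{CHS} showed that the spatial mean solves the kinetic equation up to an exponentially small error. Hirsch \cite{Hirsch} obtained asymptotic phase when such an error decays faster than solutions can separate in backward time; see also \cite{BH}. For nonlinearities with Lipschitz constant $\ell$, a spectral gap larger than $2\ell$ gives an inertial manifold with asymptotic phase, and this constant is sharp for the existence of the manifold \cite{Mik,Rom}. In the other direction, Perron \cite{Perron} showed that a decaying quadratic term can destabilize a time-varying linear system, and Thieme \cite{Thieme} gave asymptotically autonomous systems that behave differently from their limits. Our constructions build on these two phenomena. The additional constraint here is that the perturbation must be generated by the network itself, within prescribed bounds on the Jacobians or within the FN model. We know of no earlier matching lower bound for the reduction of a synchronizing network.

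We make three contributions. First, for identity diffusion and clusters with nearly equal external degrees, we find the exact worst-case threshold for the reduction over $C^2$ time-varying dynamics (Theorem~\ref{thm:main}). Sufficiency follows by the argument of \cite{Hirsch}; the new part is the lower bound, which holds on each such graph. It shows that coupling between clusters, which can only help in the criterion of \cite{ADDL}, can invalidate the reduction. Second, for a single cluster we attain the threshold with autonomous three-dimensional nodes all of whose solutions converge (Theorem~\ref{thm:aut}). Third, for identical FN neurons in the usual parameter range we construct one time-varying input for which the reduction fails on all strongly coupled graphs at once, for almost every initial condition (Theorem~\ref{thm:FN}).

Section~\ref{sec:review} fixes notation and recalls the known estimates. Section~\ref{sec:main} establishes the threshold, Section~\ref{sec:aut} treats autonomous nodes, and Section~\ref{sec:FN} treats FN networks.

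\section{Contraction and Quotient Networks: Review}\label{sec:review}

We write $|\cdot|$ for the Euclidean norm. For a positive definite matrix $P$, the logarithmic norm $\mu_{2,P}[A]$ is the largest eigenvalue of the symmetric part of $PAP^{-1}$. The letters $C$ and $c$ denote positive constants that may change from line to line.

Consider a connected undirected graph with weights $\gamma^{ij}\ge0$, Laplacian $\Lap$ and algebraic connectivity $\lambda^{(2)}$. Its $N$ nodes are partitioned into clusters $\Cl_1,\dots,\Cl_K$ of sizes $N_r\ge2$. The states $X^i\in\R^n$ satisfy
\begin{equation}\label{net}
\dot X^i=F_r(X^i,t)+\sum_j\gamma^{ij}D(X^j-X^i),\qquad i\in\Cl_r,
\end{equation}
where $D$ is diagonal and nonnegative. Until Section~\ref{sec:FN} we assume the following.

\begin{assumption}
Each $F_r$ is continuous, and is $C^2$ in the state with first and second derivatives bounded on $\R^n\times[0,\infty)$. The partition is cluster-input-equivalent: for $r\ne s$, the sum $\eta_{rs}=\sum_{j\in\Cl_s}\gamma^{ij}$ is the same for all $i\in\Cl_r$.
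\end{assumption}

We call $\eta_r=\sum_{s\ne r}\eta_{rs}$ the \emph{external degree} of $\Cl_r$. The space $S\subset\R^N$ of vectors that are constant on clusters is invariant under $\Lap$, and so is $S^\perp$. On $S\cong\R^K$ the Laplacian acts as $(Lp)_r=\sum_{s\neq r}\eta_{rs}(p_r-p_s)$, which is self-adjoint for the inner product with weights $N_r$. Set
\[
\lambda_\perp=\min\operatorname{spec}(\Lap|_{S^\perp}),\qquad \Lambda=\max\operatorname{spec}(L).
\]
If $K=1$, then $\lambda_\perp=\lambda^{(2)}$ and $\Lambda=0$. On the invariant manifold $\mathscr S_K=S\otimes\R^n$, Equation~\eqref{net} becomes the quotient network
\begin{equation}\label{quot}
\dot Y_r=F_r(Y_r,t)+\sum_{s\ne r}\eta_{rs}D(Y_s-Y_r).
\end{equation}
We regard its solutions as curves in $\mathscr S_K$. The orthogonal projection $\bar X$ of $X$ onto $\mathscr S_K$ replaces each state by its cluster average.

\begin{definition}[Faithful reduction]
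The reduction is \emph{faithful} if for every solution $X$ of \eqref{net} there is a solution $Y$ of \eqref{quot} with $X(t)-Y(t)\to0$ as $t\to\infty$.
\end{definition}

No relation between $Y(0)$ and $X(0)$ is required. Thus sensitive dependence on initial conditions does not by itself prevent faithfulness.

Let $\lambda^{(2)}_{\Cl_r}$ be the algebraic connectivity of the subgraph on $\Cl_r$, and $\bar\lambda^{(2)}$ that of the graph of inter-cluster edges.

\begin{proposition}[Theorem 1 of \cite{ADDL}]\label{prop:sync}
Let $P$ be positive definite with $P^2D+DP^2$ positive semidefinite, and let
$\mu=\max_r\sup_{x,t}\mu_{2,P}\big[J_{F_r}(x,t)-(\lambda^{(2)}_{\Cl_r}+\bar\lambda^{(2)})D\big]$.
Then every solution of \eqref{net} satisfies $|X(t)-\bar X(t)|=O(e^{\mu t})$.
\end{proposition}

The next statement adapts the argument of \cite{BH,Hirsch} to this setting. The factor $2$ appears because averaging cancels the first order error.

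\begin{proposition}\label{prop:phase}
Let $P$ be as above, and let $\nu=\max_r\sup_{x,t}\mu_{2,P}[\Lambda D-J_{F_r}(x,t)]$. Suppose that a solution of \eqref{net} satisfies $|X-\bar X|=O(e^{\mu t})$ for some $\mu<0$ with $2\mu+\nu<0$. Then $|\bar X-Y|=O(e^{2\mu t})$ for some solution $Y$ of \eqref{quot}.
\end{proposition}

\begin{proof}
Write \eqref{quot} as $\dot Y=H(Y,t)$. The deviations $X^i-\bar X^i$ sum to zero on each cluster, so Taylor's formula gives $\dot{\bar X}=H(\bar X,t)+O(e^{2\mu t})$. Use the inner product defined by $I_N\otimes P^2$. Since $(\Lambda I_N-\Lap)\otimes(P^2D+DP^2)$ is positive semidefinite on $\mathscr S_K$, we have
$\langle Y-Y',H(Y,t)-H(Y',t)\rangle\ge-\nu\|Y-Y'\|^2$ there. Hence the solution $Y_T$ of \eqref{quot} with $Y_T(T)=\bar X(T)$ satisfies
\[
\|Y_T(t)-\bar X(t)\|\le C\int_t^Te^{\nu(s-t)}e^{2\mu s}\,ds\le Ce^{2\mu t},\qquad 0\le t\le T,
\]
with $C$ independent of $T$. Take for $Y(0)$ a limit point of $Y_T(0)$ as $T\to\infty$.
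\end{proof}

\section{Main Result: The Threshold for Network Reduction}\label{sec:main}

In this section and the next, $D=I_n$. For $m,M>0$, let $\mathscr F(m,M)$ be the class of vector fields as in Assumption~1, of any dimension $n$, such that
\[
-mI_n\le\tfrac12(J_F+J_F^T)\le MI_n\quad\text{everywhere}.
\]
For such fields, $w=X-\bar X$ satisfies
\begin{equation}\label{energy}
\frac12\frac{d}{dt}|w|^2=\sum_r\sum_{i\in\Cl_r}w^i\cdot\big(F_r(X^i,t)-F_r(\bar X^i,t)\big)-w^T(\Lap\otimes I_n)w\le(M-\lambda_\perp)|w|^2 .
\end{equation}
Thus the clusters synchronize exponentially if $\lambda_\perp>M$, and the field $F_r(x)=Mx$ shows that this condition is sharp. Note that $\lambda_\perp\ge\min_r\lambda^{(2)}_{\Cl_r}+\bar\lambda^{(2)}$.

\begin{theorem}\label{thm:main}
Let $D=I_n$, and fix a graph and a cluster-input-equivalent partition with $\lambda_\perp>M$.
\begin{enumerate}
\item If $\lambda_\perp>M+\frac12(m+\Lambda)$, the reduction is faithful for all $F_1,\dots,F_K\in\mathscr F(m,M)$.
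\item If $\lambda_\perp<M+\frac12(m+\Lambda)$ and
\begin{equation}\label{spread}
\max_r\eta_r-\min_r\eta_r<m+M,
\end{equation}
there are smooth time-varying $F_1,\dots,F_K\in\mathscr F(m,M)$ on $\R^{K+2}$ for which it is not faithful.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{spread} holds if $K=1$ or if all external degrees are equal. In that case, multiply all weights by a gain $\gamma$. By Theorem~\ref{thm:main}, large gain makes the reduction faithful throughout $\mathscr F(m,M)$ if and only if $\Lambda<2\lambda_\perp$. In contrast, large gain always produces cluster synchronization.
\end{remark}

\begin{example}
Take two copies of a graph with algebraic connectivity $\lambda>M$ as the clusters, and join corresponding nodes by edges of weight $\eta$. Then $\lambda_\perp=\lambda$ and $\Lambda=2\eta$. Proposition~\ref{prop:sync} gives cluster synchronization for every $\eta$. The reduction is always faithful if $\eta<\lambda-M-m/2$, and can fail if $\eta>\lambda-M-m/2$.
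\end{example}

The proof stores a small error in the most strongly damped mode of the quotient, and then moves it into a mode that can be amplified. Rotations between modes are also used in the counterexamples to inertial manifolds in \cite{EKZ}. Here they must be produced by matrices that act separately at each node. Two lemmas accomplish this.

\begin{lemma}\label{lem:vec}
For every $\varepsilon>0$ there is $\psi\in\R^K$ with no zero entry such that $L\psi=V\psi$, where $V$ is diagonal and $|V_{rr}-\Lambda|<\varepsilon$ for all $r$.
\end{lemma}

\begin{proof}
An eigenvector for $\Lambda$ satisfies everything except possibly the condition on its entries. Among all pairs $(\psi,V)$ with $\psi\neq0$ that satisfy the remaining conditions, choose one for which the support $U$ of $\psi$ is maximal. Suppose that its complement $Z$ is nonempty. Then $L_{ZU}\psi_U=0$. Since $\psi_Z=0$, we may adjust $V$ on $Z$ so that $(V-L)_{ZZ}$ is invertible. By connectivity, $L_{ZU}e_s\ne0$ for some $s\in U$. For small $\tau\ne0$ put
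\[
\psi'_U=\psi_U+\tau e_s,\qquad \psi'_Z=\tau\,[(V-L)_{ZZ}]^{-1}L_{ZU}e_s\ne0 .
\]
Then $L\psi'=V\psi'$ on $Z$. On $U$, replace $V_{rr}$ by the nearby number $(L\psi')_r/\psi'_r$. The new pair has larger support, a contradiction.
\end{proof}

\begin{lemma}\label{lem:path}
Assume \eqref{spread}, and let $0<\kappa<m+\Lambda$. There are smooth bounded matrices $A_r(t)$ of size $K+1$, whose symmetric parts have spectrum in a fixed compact subset of $(-m,M)$, and a solution of
\begin{equation}\label{adj}
\dot p_r=-A_r(t)^Tp_r+(Lp)_r,\qquad p_r(t)\in\R^{K+1}\setminus\{0\},
\end{equation}
such that $\liminf_{t\to\infty}|p(t)|\le1$ and $\int_0^\infty|p_r(t)|e^{-\kappa t}dt=\infty$ for every $r$.
\end{lemma}

\begin{proof}
We choose the path first. Given a smooth path with all $p_r\ne0$, put
\[
b_r=(Lp)_r-\dot p_r,\qquad a_r=\frac{p_r\cdot b_r}{|p_r|^2},\qquad
A_r^T=a_rI+\frac{b_rp_r^T-p_rb_r^T}{|p_r|^2}.
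\]
Then \eqref{adj} holds, and the symmetric part of $A_r$ is $a_rI$. Call the path \emph{admissible} if all $a_r$ lie in $(-m,M)$. Multiplying the path by a positive constant does not change $A_r$. Let $e_0,\dots,e_K$ be the standard basis of $\R^{K+1}$. We use three kinds of admissible pieces.

\emph{Growth.} Fix $\sigma$ with $\max(\kappa,\Lambda)<\sigma<m+\Lambda$. With $\psi$ from Lemma~\ref{lem:vec}, the path $p_r=e^{\sigma t}\psi_re_0$ has $a_r=V_{rr}-\sigma$. This lies in $(-m,0)$ if $\varepsilon$ is small.

\emph{Decay.} The path $p_r=e^{-Mt/2}e_0$ has $a_r=M/2$.

\emph{Transfer.} Let $p^0$ and $p^1$ have no zero component. We join $p^0$ to a positive multiple of $p^1$. Writing $p_r=\rho_r\theta_r$ with $|\theta_r|=1$, we have
\begin{equation}\label{radial}
\dot\rho_r=(\eta_r-a_r)\rho_r-\sum_{s\ne r}\eta_{rs}(\theta_r\cdot\theta_s)\rho_s .
\end{equation}
Starting at $p^0$, turn each $\theta_r$ to $e_r$, and let $\rho$ solve \eqref{radial} with $a_r=0$. The coefficients in \eqref{radial} are bounded independently of the turning speed. So if the turn is quick, $\rho$ stays positive, and ends at some $\rho^0$. The same construction backward in time joins some point $(\rho^1_re_r)_r$, with all $\rho^1_r>0$, to $p^1$. By \eqref{spread} there is $\zeta\in\R$ with $\eta_r-\zeta\in(-m,M)$ for all $r$. Between the two turns, keep $\theta_r=e_r$ and take
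\[
\rho_r(t)=e^{\zeta t}(\rho_r^0)^{1-t/T}(\rho_r^1)^{t/T},\qquad 0\le t\le T.
\]
Then $a_r=\eta_r-\zeta-T^{-1}\log(\rho^1_r/\rho^0_r)$, which is admissible for large $T$. Finish with the second turn, multiplied by $e^{\zeta T}$.

Now alternate growth and decay, each of duration at least $1$, using two fixed transfers. Since $\sigma>\kappa$, each growth piece can be continued until it contributes at least $1$ to every integral in the statement. Continue each decay piece until $|p|\le1/2$. Up to scaling there are only four kinds of corners. Smooth each on a short interval, keeping $\dot p$ close to the segment between its one-sided values. This preserves admissibility, because $a_r$ is affine in $\dot p$. The matrices $A_r$ are constant during growth and decay and otherwise repeat finitely many patterns, so the bounds on them are uniform.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
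Part 1 follows from \eqref{energy} and Proposition~\ref{prop:phase}, with $P=I_n$, $\mu=M-\lambda_\perp$ and $\nu\le m+\Lambda$. We prove part 2.

\step{1} We define the network. Let $\phi\in S^\perp$ be a unit eigenvector of $\Lap$ for $\lambda_\perp$, and number the clusters so that $\phi$ does not vanish identically on $\Cl_1$. Choose $M'\in(0,M)$ such that
\[
\kappa:=2(\lambda_\perp-M')<m+\Lambda,\qquad M'+\kappa\notin\operatorname{spec}(L).
\]
The second condition excludes only finitely many $M'$. Take $A_r$ and $p$ from Lemma~\ref{lem:path}. Put $g_1=p_1/|p_1|$, and $g_r=0$ for $r>1$. Let $h$ be smooth and compactly supported, with $h(\xi)=\xi+\xi^2$ on $[-1,1]$. For $(\xi,x)\in\R\times\R^{K+1}$ define
\[
F_r(\xi,x,t)=\big(M'\xi,\;A_r(t)x+\delta h(\xi)g_r(t)\big).
\]
For small $\delta>0$ these fields belong to $\mathscr F(m,M)$. Let $X$ be any solution of \eqref{net} with $\xi^i(t)=e^{-\kappa t/2}\phi_i$. The average of $h(\xi^i)$ over $\Cl_1$ equals $c_0e^{-\kappa t}$ for some $c_0>0$.

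\step{2} We show that the quotient cannot reproduce this average. Suppose that a solution $Y_r=(\hat\xi_r,\hat x_r)$ of \eqref{quot} satisfies $X-Y\to0$. The function $\hat\xi_1$ tends to zero, and is a linear combination of the exponentials $e^{(M'-\Lambda_j)t}$ with $\Lambda_j\in\operatorname{spec}(L)$. So it either vanishes identically or is asymptotic to a nonzero multiple of $e^{-\kappa't}$, where $0<\kappa'\ne\kappa$. In both cases
\[
E(t):=c_0e^{-\kappa t}-h(\hat\xi_1(t))
\]
has constant sign and satisfies $|E(t)|\ge ce^{-\kappa t}$ for large $t$.

\step{3} We show that this discrepancy is amplified. Let $\bar x_r$ be the average of $x^i$ over $\Cl_r$. The differences $d_r=\bar x_r-\hat x_r$ satisfy $\dot d_r=A_rd_r-(Ld)_r+\delta Eg_r$. By \eqref{adj} and the self-adjointness of $L$,
\[
\frac{d}{dt}\sum_rN_r\,p_r\cdot d_r=\delta N_1|p_1(t)|E(t).
\]
By Lemma~\ref{lem:path} and Step 2, the sum tends to $\pm\infty$. Since $p$ is bounded along a sequence of times tending to infinity, $d$ is unbounded. This contradicts $X-Y\to0$.\qed

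\section{Autonomous Nodes}\label{sec:aut}

For one cluster the quotient is a single uncoupled node. In this case the threshold is attained without time dependence, and the network can do something that no solution of the quotient does.

\begin{theorem}\label{thm:aut}
Let $K=1$ and $D=I_3$, and take any connected graph with $M<\lambda^{(2)}<M+m/2$. There is a smooth autonomous field $F\in\mathscr F(m,M)$ on $\R^3$, with Lipschitz constant at most $\max(m,M)$, such that:
\begin{enumerate}
\item every solution of $\dot Y=F(Y)$ converges to an equilibrium;
\item every solution of \eqref{net} synchronizes exponentially, but some solution has $|X^i(t)|\to\infty$ for all $i$.
\end{enumerate}
If also $\lambda^{(2)}<m/2$, then $F$ can be chosen so that $|X^i(t)|\to\infty$ for a nonempty open set of initial conditions.
\end{theorem}

Taking $m=M=\ell$ and using part 1 of Theorem~\ref{thm:main} gives the following.

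\begin{corollary}
Fix a connected graph and identity diffusion. Consider identical autonomous nodes with $\ell$-Lipschitz $C^2$ dynamics and bounded second derivatives. All such networks synchronize if $\lambda^{(2)}>\ell$. The reduction is always faithful if $\lambda^{(2)}>\frac32\ell$, and fails for some node if $\ell<\lambda^{(2)}<\frac32\ell$.
\end{corollary}

The node has curved invariant surfaces that confine its solutions. Diffusion pushes the network across these surfaces in one direction, with a force that decays exponentially. Two coordinates take turns crossing, and each waits long enough for the other to cross.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:aut}.}
Choose $M'\in[0,M)$ and $m'<m$ with $\kappa:=2(\lambda^{(2)}-M')<m'$. If $\lambda^{(2)}<m/2$, take $M'=0$.

\step{1} We define the node. Fix a smooth compactly supported function $G$ with $G(\xi)=M'\xi$ on $[-1,1]$ and $-m'\le G'\le M'$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac34,\infty)$. For small $\delta>0$, let $g$ be smooth, odd, supported in $[-\frac14,\frac14]$ and nonnegative on $[0,\infty)$, with
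\[
g(s)=m's\ \text{ near }0,\qquad |g|\le\delta,\qquad -\delta\le g'\le m'.
\]
Put
\[
h(\xi)=\delta\sqrt{1+\xi^2},\qquad f(x,y)=\delta\sin^2(\pi x)-\sum_{k\in\mathbb Z}\chi(y-k)\,g(x-k-1).
\]
Let $F$ be the vector field
\begin{equation}\label{cell}
\dot x=f(x,y),\qquad \dot y=f(y,x-1),\qquad \dot\xi=G(\xi),
\end{equation}
expressed in the coordinates $X=(x+h(\xi),\,y+h(\xi),\,\xi)$. Its Jacobian differs by $O(\delta)$ from a diagonal matrix with entries in $[-m',M']$, and its second derivatives are bounded. So for small $\delta$ it satisfies the stated bounds, and \eqref{energy} gives synchronization. Since $f(x+1,y+1)=f(x,y)$, Equation~\eqref{cell} is invariant under
\begin{equation}\label{sym}
(x,y)\mapsto(y,x-1).
\end{equation}

\step{2} We prove part 1. The variable $\xi$ converges, because $G$ has compact support. Since $f(x,y)=0$ for integer $x$, the integers $j=\lfloor x\rfloor$ and $l=\lfloor y\rfloor$ are constant along a solution. If $l\ge j$, then $\dot x\ge\delta\sin^2(\pi x)$. If $l<j$, then $\dot y\ge\delta\sin^2(\pi y)$. So one of $x,y$ converges to an integer. As $\chi$ is constant near each integer, the other eventually solves a scalar autonomous equation. It is bounded, so it converges too. The limit is necessarily an equilibrium.

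\step{3} We compute the effect of the coupling. In the variables of \eqref{cell}, the network is
\begin{equation}\label{ratchet}
\dot x_i=f(x_i,y_i)-(\Lap x)_i+\Gamma_i,\qquad
\dot y_i=f(y_i,x_i-1)-(\Lap y)_i+\Gamma_i,
\end{equation}
together with $\dot\xi_i=G(\xi_i)-(\Lap\xi)_i$, where
\[
\Gamma_i=\sum_j\gamma^{ij}\big[h(\xi_j)-h(\xi_i)-h'(\xi_i)(\xi_j-\xi_i)\big]\ge0 .
\]
Equation~\eqref{ratchet} also has the symmetry \eqref{sym}. Take $\xi(t)=e^{-\kappa t/2}\phi$, with $\phi$ a unit eigenvector for $\lambda^{(2)}$. Since $h''>0$,
\begin{equation}\label{Gamma}
c_1e^{-\kappa t}\le\sum_i\Gamma_i(t)\le C_1e^{-\kappa t}
\end{equation}
for some $c_1,C_1>0$. If $M'=0$, then $G=0$, and \eqref{Gamma} holds with uniform constants for all $\xi(0)$ near $\phi$.

The off-diagonal entries of $-\Lap$ are nonnegative, so each equation in \eqref{ratchet} obeys the comparison principle when the other variable is regarded as given. In particular, once all $x_i$ exceed an integer they do so forever, and likewise for the $y_i$. We consider solutions with $|X-\bar X|$ so small at a starting time that, by \eqref{energy}, $|x_i-x_j|<\frac18$ and $|y_i-y_j|<\frac18$ from then on.

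\step{4} Put $B=2C_1/(m'-\kappa)$. Say that $(x,y)$ is \emph{ready} at time $\tau$ if
\[
\tfrac18<x_i(\tau)\le\tfrac14,\qquad 0<y_i(\tau)\le Be^{-\kappa\tau}\qquad\text{for all }i.
\]
We show that if $(x,y)$ is ready at a sufficiently large time $\tau$, then $(y,x-\one)$ is ready at some time $\tau'>2\tau$. All constants below are independent of $\tau$.

Let $\tau'\le\infty$ be the first time after $\tau$ at which $\max_iy_i=\frac14$. On $[\tau,\tau')$ we have $f(x_i,y_i)=f_0(x_i)$, where $f_0=f(\cdot,0)$. This function is positive on $(0,1)$, and $f_0(1+s)=-m's+\delta\sin^2(\pi s)$ for small $|s|$. By the choice of $B$, the function $1+Be^{-\kappa t}$ is a supersolution for large $t$. Hence
\begin{equation}\label{upper}
x_i(t)\le1+Be^{-\kappa t}\qquad\text{on }[\tau,\tau').
\end{equation}
For a lower bound, let $\dot s=f_0(s)$ with $s(\tau)=\frac18$. Then $1-s(t)\le Ce^{-m'(t-\tau)}$. The vector $d=x-s\one$ is nonnegative and satisfies $\dot d\ge-(CI_N+\Lap)d+\Gamma$. By connectivity, the entries of $e^{-t\Lap}$ have a positive lower bound for $1\le t\le2$. Variation of constants and \eqref{Gamma} therefore give
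\[
x_i(t)\ge1-Ce^{-m'(t-\tau)}+ce^{-\kappa t},\qquad \tau+2\le t<\tau'.
\]
With $R=2m'/(m'-\kappa)>2$ and $\tau$ large, it follows that $x_i(t)>1$ for $R\tau\le t<\tau'$.

Next we show that $\tau'>R\tau$. For $0\le y\le\frac14$ we have $f(y,\cdot)\le\delta\pi^2y^2$. Put $B'=B+C_1/\kappa$. As long as $\max_iy_i\le2B'e^{-\kappa\tau}$,
\[
\max_iy_i(t)\le B'e^{-\kappa\tau}+4\delta\pi^2B'^2e^{-2\kappa\tau}(t-\tau).
\]
For large $\tau$, the right side is less than $2B'e^{-\kappa\tau}<\frac14$ throughout $[\tau,R\tau]$. So $\tau'>R\tau$.

On $[R\tau,\tau')$ we have $x_i>1$, and so $f(y_i,x_i-1)=\delta\sin^2(\pi y_i)$. Since all $y_i$ are positive, comparison shows that $\tau'<\infty$. At that time $\frac18<y_i\le\frac14$, and $0<x_i-1\le Be^{-\kappa\tau'}$ by \eqref{upper}. This proves the claim.

\step{5} Fix a large $\tau$. Choose all $x_i(\tau)$ near $\frac15$ and all $y_i(\tau)$ near $\frac12Be^{-\kappa\tau}$, with $\xi$ as in Step 3. Then $|X-\bar X|$ is small at time $\tau$. By \eqref{sym}, Step 4 can be repeated indefinitely. Every two repetitions carry all $x_i$ and all $y_i$ across one more integer, so they tend to infinity. If $M'=0$, the states allowed at time $\tau$ include an open set. Flowing back to time $0$ completes the proof.\qed

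\section{Application to Networks of FitzHugh--Nagumo Oscillators}\label{sec:FN}

We now take the neuron model of \cite{ADDL}, with one cluster and a common time-varying input:
\begin{equation}\label{FN}
\dot y_i=y_i-\tfrac13y_i^3-a-z_i+I(t)-\gamma(\Lap y)_i,\qquad \dot z_i=\epsilon(y_i-bz_i).
\end{equation}
The quotient is one isolated neuron with the same input. By \cite{ADDL}, the network synchronizes whenever $\gamma\lambda^{(2)}>1$. We write $\bar y,\bar z$ for the averages over the nodes.

\begin{theorem}\label{thm:FN}
Let $0<\epsilon<\frac14$, $0<b\le1$ and $a\in\R$. There are a smooth bounded input $I(t)$, a number $y_0>(1-2\sqrt\epsilon)^{1/2}$ and disjoint time intervals $J_1,J_2,\dots$ tending to infinity, all independent of the network, with the following properties. Call a passage of a voltage from below $-y_0$ to above $2y_0$ a \emph{spike}.
\begin{enumerate}
\item All solutions of the isolated neuron are asymptotic to one solution $(y_*,z_*)$, and $y_*=-y_0$ throughout every $J_k$.
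\item On any graph with $\gamma\lambda^{(2)}\ge1+5\sqrt\epsilon$, consider a solution with $|z-\bar z\one|>\sqrt\epsilon\,|y-\bar y\one|$ at some time. Then the number of spikes of each neuron in $J_k$ tends to infinity with $k$.
\item If $\gamma\lambda^{(2)}\ge2+5\sqrt\epsilon$, the conclusion of part 2 holds for Lebesgue almost every initial condition.
\end{enumerate}
\end{theorem}

\begin{example}
The simulations in \cite{ADDL} use $\epsilon=0.08$ and $b<1$. For these values $y_0>0.65$. On every graph with $\gamma\lambda^{(2)}\ge3.42$, under the input of Theorem~\ref{thm:FN}, the voltages of almost every solution differ from that of any solution of the quotient by more than $1.95$ at arbitrarily late times. This error does not shrink as $\gamma\to\infty$.
\end{example}

\begin{remark}
Theorems~\ref{thm:aut} and \ref{thm:FN} are consistent with Proposition~\ref{prop:sync}. They do show that convergence to the synchronization manifold and convergence to a synchronous solution, which are identified in Definition~3 of \cite{ADDL}, are different properties even under the contraction condition.
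\end{remark}

Throughout the proof we use the notation
\[
\omega=\sqrt\epsilon,\quad \beta=\epsilon b<\frac\omega2,\quad \lambda=\gamma\lambda^{(2)},\quad \kappa=2\beta+\frac\omega2,\quad u=y-\bar y\one,\quad v=\frac{z-\bar z\one}{\omega}.
\]
For a bounded input, $W=|y|^2+|z|^2/\epsilon$ satisfies $\dot W\le C-2\beta W$. So solutions are bounded, uniformly over bounded sets of initial conditions. The key fact is that strong coupling does not make synchronization fast.

\begin{lemma}\label{lem:slow}
Let $I$ be bounded and continuous, let $\lambda\ge1+5\omega$, and put $Q=|v|^2-|u|^2$. Then $(u,v)\to0$, and $e^{\kappa t}Q(t)$ is nondecreasing. If $\lambda\ge2+5\omega$, then for almost every initial condition $Q$ is positive at some time.
\end{lemma}

\begin{proof}
The cubic $f(y)=y-y^3/3$ has slope at most $1$, so
\begin{equation}\label{uv}
\tfrac12\tfrac{d}{dt}|u|^2\le-(\lambda-1)|u|^2-\omega\,u\cdot v,\qquad
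\tfrac12\tfrac{d}{dt}|v|^2=\omega\,u\cdot v-\beta|v|^2 .
\end{equation}
Adding gives $(u,v)\to0$. Subtracting, and using $\kappa/2<\omega$, gives
\begin{equation}\label{cone}
\tfrac12(\dot Q+\kappa Q)\ge\omega\,|2u+v/2|^2+(\lambda-1-5\omega)|u|^2\ge0 .
\end{equation}

Now let $\lambda\ge2+5\omega$. Let $\mathcal N$ be the compact set of initial conditions in a given closed ball for which $Q\le0$ at all times. It suffices to show that $\mathcal N$ is null. By \eqref{uv}, solutions from $\mathcal N$ satisfy $|v|\le|u|\le Ce^{-(1+4\omega)t}$.

Take two such solutions, the second marked by primes, and let $\Delta$ be their difference in the coordinates $(y,z/\omega)$. The slope bound gives $|\Delta(t)|\le e^{t-T}|\Delta(T)|$ for $t\ge T$. Applying $f$ entrywise, write
\[
f(y)-f(y')=[f(\bar y\one+u)-f(\bar y\one+u')]+[f(\bar y\one+u')-f(\bar y'\one+u')].
\]
The first bracket has inner product at most $|u-u'|^2$ with $u-u'$. The projection of the second onto $\one^\perp$ has norm
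\[
E(t)\le C|u'|\,|\Delta|\le Ce^{-T}e^{-4\omega(t-T)}|\Delta(T)|.
\]
For $\tilde Q=|v-v'|^2-|u-u'|^2$, the calculation in \eqref{cone} now gives
\[
\tfrac12\big(\tfrac{d}{dt}\tilde Q+\kappa\tilde Q\big)\ge|u-u'|^2-E\,|u-u'|\ge-E^2/4 .
\]
We have $e^{\kappa t}\tilde Q\to0$ and $\kappa<8\omega$. Integration over $[T,\infty)$ yields $\tilde Q(T)\le Ce^{-2T}|\Delta(T)|^2$, with $C$ uniform on $\mathcal N$. Fix $T$ with $Ce^{-2T}<1$. If the two states at time $T$ have the same $(\bar y,\bar z,u)$, then $\tilde Q(T)=|\Delta(T)|^2$, so they coincide. By Fubini's theorem, the image of $\mathcal N$ at time $T$ is null. The flow is a diffeomorphism onto its image, so $\mathcal N$ is null.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:FN}.}
By Lemma~\ref{lem:slow}, part 3 follows from part 2.

\step{1} We construct the input. For $q_0\in(0,1)$ put
\[
\alpha=q_0\omega+\beta,\qquad \alpha_1=q_0\omega-\beta,\qquad \alpha_2=\omega/q_0-\beta .
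\]
Since $\kappa<\omega+\beta$, we can take $q_0$ close to $1$ and $0<\rho'<\rho$ such that
\begin{equation}\label{rates}
\kappa<\rho'\alpha_1<\rho\alpha_2<\alpha .
\end{equation}
Choose $\theta\in(2,q_0+1/q_0)$ with $(\theta-2)\omega<\beta$, and set
\[
y_0=\sqrt{1+\beta-\theta\omega}>\sqrt{1-2\omega},\qquad y_1=\sqrt{1+\beta+\theta\omega},\qquad
A(p)=\begin{pmatrix}p&-\omega\\ \omega&-\beta\end{pmatrix}.
\]
Here $y_0$ and $y_1$ are constants, not node voltages. If $p+\beta=\pm\theta\omega$, the eigenvalues of $A(p)$ are $-\beta\pm\omega q$, where $q$ runs over the two roots of $q+1/q=\theta$. Both roots lie in $(q_0,1/q_0)$. So the eigenvalues of $A(1-y_1^2)$ are less than $-\alpha$, and those of $A(1-y_0^2)$ lie in $(\alpha_1,\alpha_2)$.

Define a smooth function $y_*$ in rounds $k=1,2,\dots$. In round $k$ it equals $3$ for a time $k$, then $y_1$ for a time $k!$, and then $-y_0$ on an interval $J_k$ of length $\rho\,k!$. Join these plateaus by three fixed monotone transitions of duration $\frac12$. Let the transition from $y_1$ to $-y_0$ vanish at its midpoint, and call this time $t_k$. Then $t_k=(1+o(1))k!$. Let $\dot z_*=\epsilon(y_*-bz_*)$ with $z_*(0)=0$, and put
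\[
I=\dot y_*-y_*+\tfrac13y_*^3+a+z_* .
\]
This input is smooth and bounded, and $(y_*,z_*)$ is a solution of the isolated neuron.

For a solution of \eqref{FN}, the error $d=(\bar y-y_*,\,(\bar z-z_*)/\omega)$ satisfies the exact equation
\begin{equation}\label{err}
\dot d=A(p)d-\begin{pmatrix}\varphi\\0\end{pmatrix},\qquad
p=1-y_*^2-y_*d_1-\tfrac13d_1^2,\qquad
\varphi=\frac1N\sum_i\Big(\bar y+\frac{u_i}3\Big)u_i^2 .
\end{equation}
For the isolated neuron $\varphi=0$, and for the networks in part 2, $\varphi\to0$. In both cases $p\le1-y_*^2/4$.

\step{2} We prove part 1. On the plateau $y_*=3$ we have $\frac{d}{dt}|d|\le-\beta|d|+|\varphi|$. Since $d$ is bounded, it is $o(1)$ at the end of this plateau as $k\to\infty$. During transitions, $\frac{d}{dt}|d|\le|d|+|\varphi|$. On the plateau $y_1$, the origin is an exponentially stable equilibrium of the unforced equation. So for both the neuron and the network,
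\begin{equation}\label{small}
\sup\{|d(t)|:\ t_k-k!\le t\le t_k+\tfrac14\}\to0 .
\end{equation}
For the isolated neuron, the eigenvalue bounds give more. We have $|d(t_k+\frac14)|\le Ce^{-\alpha k!}$, and hence $|d|\le Ce^{(\rho\alpha_2-\alpha)k!}$ on $J_k$ for large $k$. This tends to zero by \eqref{rates}. The next transition and plateau increase $|d|$ by at most a bounded factor. Thus $d(t)\to0$.

\step{3} We construct an adjoint solution with a controlled sign. Fix $\theta'\in(\theta,q_0+1/q_0)$. Take $\delta\in(0,y_0/2)$ so small that $|d|\le\delta$ implies
\[
2\omega<-(p+\beta)\le\theta'\omega\ \text{ if }y_*=y_1,\qquad
2\omega<p+\beta\le\theta'\omega\ \text{ if }y_*=-y_0,
\]
and $|p+\beta|\le2$ during the transition between these plateaus. Fix a solution as in part 2. Suppose, for a contradiction, that for infinitely many $k$,
\begin{equation}\label{hyp}
|d|\le\delta\quad\text{on }U_k=[t_k-k!,\;t_k+\rho'k!].
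\end{equation}
Constants below may depend on the network and the solution, but not on $k$.

Let $\Psi=(\psi,\chi)$ solve $\dot\Psi=-A(p(t))^T\Psi$ with $\Psi(t_k)=(0,-1)$. The ratio $q=-\psi/\chi$ satisfies
\[
\dot q=\omega(1+q^2)-(p+\beta)q,\qquad q(t_k)=0,\qquad \tfrac{d}{dt}\log|\chi|=\beta-\omega q .
\]
During the transition, $|\dot q|\le3$ as long as $|q|\le1$, so $|q|\le\frac34$ there. On the plateau $-y_0$ we have $\dot q<0$ at $q=1$. On the plateau $y_1$ we have $\dot q<0$ at $q=-1$. Also $\dot q>0$ at $q=0$. Following the solution forward and backward from $t_k$, we conclude that on $U_k$ we have $|q|<1$ and $\chi<0$, and that $q$ has the sign of $t-t_k$. In particular,
\begin{equation}\label{sign}
\psi\,y_*\le0\quad\text{on }U_k .
\end{equation}
On either plateau, $|q|\le q_0$ implies $\dot q\ge\omega(1+q_0^2-\theta'q_0)>0$. So $|q|\ge q_0$ once $|t-t_k|\ge C$. Therefore $|\Psi|$ is at most $Ce^{-\alpha k!}$ at the left end of $U_k$, and at most $Ce^{-\rho'\alpha_1k!}$ at the right end. By \eqref{err}, $\frac{d}{dt}(\Psi\cdot d)=-\psi\varphi$. Hence
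\begin{equation}\label{above}
-\int_{U_k}\psi\varphi\,dt\le Ce^{-\rho'\alpha_1k!}.
\end{equation}

\step{4} We bound the same integral from below. For large $k$, on the two plateaus in $U_k$, each factor $\bar y+u_i/3$ has the sign of $y_*$ and modulus at least $y_0/4$. So $-\psi\varphi\ge0$ there by \eqref{sign}. On $[t_k+1,t_k+2]$, the equations for $q$ and $\chi$ give $\psi\ge c$. During the transition, $\bar y+u_i/3=y_*+o(1)$ by \eqref{small}. Together these facts give
\begin{equation}\label{below}
-\int_{U_k}\psi\varphi\,dt\ge c\int_{t_k+1}^{t_k+2}|u|^2dt-o(1)\max_{|t-t_k|\le1/4}|u(t)|^2 .
\end{equation}
The pair $w=(u,v)$ solves a linear system $\dot u=B(t)u-\omega v$, $\dot v=\omega u-\beta v$, with $B$ bounded. So $|w(t)|$ is comparable to $|w(t_k)|$ for $|t-t_k|\le2$. Let $\varrho\ge0$ be a translate of a fixed smooth bump function, supported in $[t_k+1,t_k+2]$. On this interval,
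\[
\omega\int\varrho\,v\,dt=\int(\varrho Bu+\dot\varrho\,u)\,dt,\qquad
v(t)=e^{-\beta(t-t_k-1)}v(t_k+1)+O(\|u\|_{L^2}).
\]
Hence $|v(t_k+1)|\le C\|u\|_{L^2}$. By Lemma~\ref{lem:slow}, $|v|^2-|u|^2\ge ce^{-\kappa t}$ for large $t$. In particular $|v|^2\ge|w|^2/2$. So for large $k$ the right side of \eqref{below} is at least
\[
c\,|w(t_k)|^2\ge ce^{-\kappa t_k}=ce^{-\kappa(1+o(1))k!}.
\]
This contradicts \eqref{above} and \eqref{rates}, so \eqref{hyp} fails for all large $k$. By \eqref{small}, there are then times $s_k\in J_k$ with $|d(s_k)|=\delta$ and $s_k\le t_k+\rho'k!$. The part of $J_k$ after $s_k$ has length at least $(\rho-\rho')k!$.

\step{5} We show that the deviation develops into spikes. Consider \eqref{err} with $y_*=-y_0$ and $\varphi=0$. This planar system is a translate of an FN neuron with constant input, so its solutions are bounded. Since $\det A(p)=\epsilon(1-bp)>0$, its only equilibrium is the origin, which is a source. By the Poincar\'e--Bendixson theorem, every other solution approaches a periodic orbit surrounding the origin.

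The polar angle of $d$ satisfies $\dot\vartheta=\omega-(p+\beta)\sin\vartheta\cos\vartheta$. The axes are crossed counterclockwise, so each periodic orbit contains a point with $\vartheta=\pi/4$ and $\dot\vartheta\ge0$. At this point $d_1>0$ and
\[
2\omega\ge p+\beta=\theta\omega+y_0d_1-\tfrac13d_1^2 .
\]
Since $\theta>2$, this forces $d_1>3y_0$, so the voltage exceeds $2y_0$. The orbit also has points with $d_1<0$, where the voltage is below $-y_0$. Thus every nonzero solution of the planar system spikes infinitely often.

Finally, every subsequence of $d(s_k)$ has a further subsequence that converges to a point of norm $\delta$. Along it, since $\varphi\to0$, the functions $d(s_k+\cdot)$ converge on compact subsets of $[0,\infty)$ to a nonzero solution of the planar system. Since also $u\to0$, the number of spikes of each neuron in $J_k$ tends to infinity.\qed

\section{Conclusion}

Exponential cluster synchronization does not ensure that a network follows a solution of its quotient. For identity diffusion and external degrees satisfying \eqref{spread}, a guarantee over $\mathscr F(m,M)$ costs exactly $(m+\Lambda)/2$ in additional transverse connectivity. For FN neurons in the range of Theorem~\ref{thm:FN}, voltage coupling cannot provide a guarantee for all bounded inputs, because differences between the recovery variables decay slowly however strong the coupling is.

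These are worst-case results, and we do not claim that the reduction fails for typical vector fields or inputs. We have not decided the case of equality in Theorem~\ref{thm:main}, the exact threshold when \eqref{spread} fails, or whether the reduction can fail for heterogeneous FN networks with constant inputs.

\end{document}
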